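\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Limits of lugsail lag windows for deterministic scan Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lugsail lag windows are used in Markov chain Monte Carlo to replace the negative bias of time-average covariance estimators by a positive one. We show that, for deterministic scan Gibbs samplers, this cannot succeed for all functions at once. For every target with a positive density and dependent blocks, under polynomial mixing, the first-order bias of the usual estimators takes both signs on bounded functions. For Gaussian targets with the full state recorded, the obstruction holds at every sample size: a quadratic estimator that is unbiased under independence has a bias matrix that is either zero or indefinite. In this Gaussian setting we also find exactly how much the over lugsail can change the worst first-order relative underestimate of batch means. With $d$ blocks, it is multiplied by a factor between $1/C_d$ and $C_d$, where $C_d=\sum_{j=1}^{d-1}\prod_{l=1}^{j}\cot^2(l\pi/2d)$, and both ends are sharp. Here $C_2=1$, $C_3=4$, and $C_d\sim e^{4Gd/\pi}/(4\sqrt d)$, with $G$ Catalan's constant. In a ten-parameter additive model, the over lugsail variance estimator can have negative expectation.
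\end{abstract}

\section{Introduction}

The Monte Carlo error of a vector of ergodic averages is described by the time-average covariance matrix $\Sigma=\sum_{s=-\infty}^{\infty}R(s)$, where $R(s)$ is the autocovariance at lag $s$. In Markov chain Monte Carlo (MCMC), an estimate of $\Sigma$ determines confidence regions, the effective sample size, and the length of the run \citep{vfj}. Underestimation is the dangerous error, and it is the error that spectral variance (SV) and batch means (BM) estimators tend to make under positive correlation.

\citet{vf} address this with lugsail lag windows, which are allowed to exceed one. Their over lugsail reverses the sign of the first-order bias, and is recommended when the lag-one autocorrelation is near one \citep{fk}. Other conservative estimators \citep{geyer,dj,bv} rely on reversibility, as does the shape-constrained estimator of \citet{bs}. The lugsail bias expansion does not. This makes it attractive for a standard nonreversible algorithm, the deterministic scan Gibbs sampler.

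Reversing the sign of a matrix makes it positive semidefinite only if it was negative semidefinite. The existing justification concerns the diagonal entries of the bias under positive correlation. Recent higher-order expansions \citep{kf} refine the size of the bias but do not determine its signature. Yet contrasts, confidence ellipsoids, and effective sample sizes depend on the whole matrix. We ask how close any lag window can come to making this matrix positive semidefinite for a Gibbs sampler.

We first consider general targets. Suppose the target has a positive density, its blocks are not independent, and the chain mixes at the polynomial rate assumed by \citet{vf}. Theorem~\ref{thm:general} shows that the first-order bias, for windows of order one or two, is positive for some bounded functions and negative for others. For two blocks with maximal correlation below one, Theorem~\ref{thm:two} gives an exact symmetry. Each square-integrable function has a partner with the same asymptotic variance and opposite autocovariances at all nonzero lags. A window that is unbiased under independence therefore underestimates one function by exactly as much as it overestimates another.

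We then turn to Gaussian targets, with the state itself as the output. Theorem~\ref{thm:gauss} shows that a quadratic estimator that is unbiased under independence has a zero or indefinite bias matrix, for every sample size and every number of blocks. Our main result, Theorem~\ref{thm:sharp}, determines how unbalanced the first-order bias of BM can be. With $d$ blocks of any sizes, its largest positive and negative relative biases are within a factor
\begin{equation}\label{eq:Cd}
C_d=\sum_{j=1}^{d-1}\ \prod_{l=1}^{j}\cot^2\frac{l\pi}{2d}
\end{equation}
of each other, and this is best possible in both directions. Thus the over lugsail cannot reduce the worst first-order underestimate by more than a factor $C_d$. It can also increase it by a factor arbitrarily close to $C_d$, which exceeds $9000$ for ten blocks.

The covariance structure of two-block samplers, including the positivity special to their marginal chains, goes back to \citet{lwk}. Their asymptotic variances are studied by \citet{gmw} and by \citet{qin}, who uses the two-projection theory of \citet{halmos}. Theorem~\ref{thm:two} is a short computation in that tradition. For Gaussian targets we use the autoregressive representation in \citet{rs}; \citet{gv} obtain $\Sigma$ in the bivariate case. These works do not treat the signature of the bias, and we know of no earlier version of Theorems~\ref{thm:general}, \ref{thm:gauss}, or \ref{thm:sharp}.

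\section{Lag windows and Gibbs samplers}

Let $F$ be a distribution on a product $\X=\X_1\times\cdots\times\X_d$ of $d\ge2$ standard Borel spaces. One sweep of the Gibbs sampler updates blocks $1,\dots,d$, in this order, from their full conditionals. Let $\{X_t\}$ be the stationary chain recorded after each sweep. On $L^2(F)$, with inner product $\langle\cdot,\cdot\rangle$, its transition operator is
\[
P=P_1P_2\cdots P_d ,
\]
where the orthogonal projection $P_j$ is conditional expectation given all blocks but the $j$th. Write $L^2_0(F)$ for the functions with mean zero.

For $g:\X\to\mathbb R^p$, set $Y_t=g(X_t)$, $R(s)=\mathrm{Cov}(Y_t,Y_{t+s})$, and
\[
\Gamma^{(q)}=-\sum_{s=1}^\infty s^q\,[R(s)+R(s)^T],\qquad \Gamma=\Gamma^{(1)} .
\]
Let $\alpha(s)$ be the strong mixing coefficients of $\{X_t\}$. When $g$ has moments of all orders, the standing assumption of \citet{vf} reduces to the following.

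\begin{assumption}\label{ass:mix}
For some $\delta>0$, $\alpha(s)=O(s^{-(q+1+\delta)})$.
\end{assumption}

A lag window is an even function $k$ with $k(0)=1$. The SV estimator with bandwidth $b$ gives weight $k(s/b)$ to the lag-$s$ sample autocovariance. For $r\ge1$ and $c\in[0,1)$, the lugsail version of $k$ is $k_L(x)=\{k(x)-c\,k(rx)\}/(1-c)$. Likewise, if $\hat\Sigma_b$ is the BM estimator with batch size $b$, the lugsail BM estimator is $\hat\Sigma_L=(\hat\Sigma_b-c\,\hat\Sigma_{b/r})/(1-c)$. We take batch sizes to be integers dividing the sample size $n$.

Suppose $k$ is bounded and continuous and has order $q$, meaning that $k_q=\lim_{x\to0}\{1-k(x)\}/|x|^q$ is finite and positive. The Bartlett window has order one, while the Tukey--Hanning and quadratic spectral windows have order two. Let Assumption~\ref{ass:mix} hold and let $g$ have all moments. If $b\to\infty$ and $b^{q+1}/n\to0$, the lugsail SV estimator satisfies
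\begin{equation}\label{eq:bias}
\mathrm{Bias}=\frac{1-cr^q}{1-c}\,\frac{k_q}{b^q}\,\Gamma^{(q)}+o(b^{-q}) .
\end{equation}
The lugsail BM estimator satisfies \eqref{eq:bias} with $q=k_q=1$ if $b\to\infty$ and $n/b\to\infty$ \citep[Corollary 1 and Theorem 4]{vf}. The first factor in \eqref{eq:bias} equals $1$ for the original estimator, $0$ for the zero lugsail, and $-1$ for the over lugsail. The over lugsail BM estimator is $2\hat\Sigma_b-\hat\Sigma_{b/3}$.

Our finite-sample results cover a larger class. Call $\hat\Sigma=\sum_{t,u=1}^n m_{tu}Y_tY_u^T$ a \emph{quadratic estimator} if $(m_{tu})$ is a nonrandom symmetric matrix with zero row sums. Put $w_s=\sum_t m_{t,t+s}$, with $w_s=0$ for $s\ge n$. Then
\begin{equation}\label{eq:B}
\E\hat\Sigma=w_0\Sigma+B,\qquad B=\sum_{s=1}^\infty\psi_s\,[R(s)+R(s)^T],
\end{equation}
where $\psi_s=w_s-w_0$. The estimator is unbiased under independence when $w_0=1$, as for BM and lugsail BM. An SV estimator has $w_0=1-n^{-2}\sum_{t,u}k((t-u)/b)$, which is at most one for any nonnegative or positive definite window.

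We allow the $\psi_s$ defining $B$ to be any real sequence of at most polynomial growth, and write $\psi(z)=\sum_{s\ge1}\psi_sz^s$. Since $\psi_s=-s^q$ gives $B=\Gamma^{(q)}$, statements about $B$ apply to both exact and first-order bias.

\section{General targets}

Our first result needs no assumption on the shape of the target. Its proof is in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Let $F$ have a positive density with respect to a product of $\sigma$-finite measures, and suppose its blocks are not mutually independent. Let Assumption~\ref{ass:mix} hold with $q\in\{1,2\}$. Then there is a bounded $g:\X\to\mathbb R^2$ for which $\Gamma^{(q)}$ has one positive and one negative eigenvalue.
\end{theorem}

Projecting $g$ on the eigenvector with positive eigenvalue and using \eqref{eq:bias} gives the following.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:general}, there is a single bounded real function for which every lugsail estimator satisfying \eqref{eq:bias} with $cr^q>1$ has $\lim b^q\,\mathrm{Bias}<0$.
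\end{corollary}

For two blocks, the two signs occur symmetrically. Let $\rho$ be the maximal correlation between the blocks, which is the norm of $P$ on $L_0^2(F)$. Let $T$ be the restriction of $P_2P_1$ to $P_2L^2_0(F)$. This is the operator of the marginal chain of the first block. It is self-adjoint, and its spectrum $\mathrm{sp}(T)$ lies in $[0,\rho^2]$ and contains $\rho^2$. A subscript $g$ indicates the output function.

\begin{theorem}\label{thm:two}
Let $d=2$ and $0<\rho<1$. For each real $g\in L^2_0(F)$ there is $\tilde g\in L_0^2(F)$ with $\Sigma_{\tilde g}=\Sigma_g$ and $R_{\tilde g}(s)=-R_g(s)$ for all $s\ne0$. Further, for every $\psi$,
\[
\sup_{g\neq0}\frac{B_g}{\Sigma_g}=-\inf_{g\ne0}\frac{B_g}{\Sigma_g}=\beta:=\max_{x\in\mathrm{sp}(T)}\frac{(1-x)\,|\psi(x)|}{\sqrt x},
\]
where the last ratio is zero at $x=0$.
\end{theorem}

\begin{proof}
Put $h=(I-P)^{-1}g$, $v=P_2h$, $u_1=(I-P_1)v$, and $u_2=h-v$. Then $g=u_1+u_2$. Since $P_1u_1=0$ and $Pu_2=0$, the function $u_2\pm u_1$ has autocovariance $\pm\langle u_2,P^su_1\rangle$ at each lag $s\ge1$. Also $u_1=(I-P)v$, so
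\[
\sum_{s\ge0}\langle u_2,P^su_1\rangle=\langle u_2,v\rangle=0 .
\]
Both functions therefore have asymptotic variance $\|u_1\|^2+\|u_2\|^2$. Take $\tilde g=u_2-u_1$.

Next let $\chi(x)=\psi(x)/x$ and $y=(I-T)^{1/2}v$. We have $\|u_1\|=\|y\|$ and $P^su_1=P_1T^{s-1}(I-T)v$, so
\[
\frac{B_g}{\Sigma_g}=\frac{2\langle u_2,Dy\rangle}{\|u_2\|^2+\|y\|^2},\qquad D=(I-P_2)P_1\chi(T)(I-T)^{1/2}.
\]
As $g$ varies, $u_2$ and $y$ range freely over the kernel and the range of $P_2$ in $L^2_0(F)$. Hence the supremum is $\|D\|$. For $y'$ in the range of $P_2$ we have $\|(I-P_2)P_1y'\|^2=\langle y',T(I-T)y'\rangle$. Thus $D^*D=T(I-T)^2\chi(T)^2$, and $\|D\|=\beta$.
\end{proof}

By \eqref{eq:B}, a quadratic estimator has nonnegative bias for all $g$ if and only if $w_0\ge1+\beta$. Overshooting and undershooting count equally in $\beta$. For $B=\Gamma$ we get $\beta=\rho/(1-\rho^2)$, so BM and over lugsail BM have the same worst first-order relative underestimate.

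\section{Gaussian targets}

\subsection{Notation}

The function in Theorem~\ref{thm:general} need not be one that a user would record. For Gaussian targets, the obstruction already arises when estimating the mean. In this section $F$ is a nondegenerate normal distribution on $\mathbb R^p$, the $d$ blocks have arbitrary sizes, and $g(x)=x$.

An invertible affine map within each block preserves the sampler and the eigenvalues of $\Sigma^{-1}B$. We may therefore take $F=N(0,Q^{-1})$ with
\[
Q=I+K+K^T,\qquad A=I+K,
\]
where $K$ is strictly block lower triangular. The blocks are independent exactly when $K=0$. A sweep solves $AX_{t+1}+K^TX_t=\eta_{t+1}$ with independent $\eta_t\sim N(0,I)$. The chain is thus a vector autoregression with coefficient matrix $\Phi=-A^{-1}K^T$, whose spectral radius is less than one \citep{rs}. Hence $R(s)^T=\Phi^sQ^{-1}$ for $s\geq 0$, and
\begin{equation}\label{eq:var}
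(I-\Phi)^{-1}=Q^{-1}A,\qquad \Sigma=Q^{-1}(A+A^T-Q)Q^{-1}=Q^{-2},
\end{equation}
while
\begin{equation}\label{eq:Bgauss}
B=\psi(\Phi)Q^{-1}+Q^{-1}\psi(\Phi)^T .
\end{equation}

\subsection{Finite-sample bias}

\begin{theorem}\label{thm:gauss}
Let $F$ be Gaussian and $g(x)=x$. For every $\psi$, the matrix $B$ has both a positive and a negative eigenvalue unless $\psi(\Phi)=0$, in which case $B=0$. In particular, if a quadratic estimator has $w_0\le1$ and $\E\hat\Sigma-\Sigma$ is positive semidefinite, then $\E\hat\Sigma=\Sigma$.
\end{theorem}

\begin{proof}
Let $\Phi_0=Q^{1/2}\Phi Q^{-1/2}$, so that $Q^{1/2}BQ^{1/2}=\psi(\Phi_0)+\psi(\Phi_0^T)$. Suppose this matrix is semidefinite. A vector annihilated by either summand is a zero of the quadratic form. It is then annihilated by the sum, and so by the other summand. The two summands thus have a common kernel $\mathcal N$. This kernel is invariant under $\Phi_0$ and $\Phi_0^T$, and so is $\mathcal M=\mathcal N^\perp$.

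By \eqref{eq:var},
\[
(I-\Phi_0)^{-1}=Q^{-1/2}AQ^{-1/2},\qquad (I-\Phi_0)^{-1}+(I-\Phi_0^T)^{-1}-I=Q^{-1}.
\]
The second identity shows that $\mathcal M$ is invariant under $Q^{\pm1/2}$. The transpose of the first then shows that it is invariant under the nilpotent matrix $K^T$. If $\mathcal M\ne\{0\}$, it contains some $v\ne0$ with $K^Tv=0$. Then $\Phi_0Q^{1/2}v=0$, and since $\psi(0)=0$, the nonzero vector $Q^{1/2}v$ lies in both $\mathcal M$ and $\mathcal N$. This is impossible, so $\psi(\Phi)=0$.

For the last claim, $B\succeq(1-w_0)\Sigma\succeq0$ forces $B=0$ and then $w_0=1$.
\end{proof}

With two blocks, a lag window cannot even make the determinant conservative. Let $k$ have bounded support and let $b$ be fixed. By the ergodic theorem, the SV estimator converges almost surely to $\Sigma_{k,b}=\sum_sk(s/b)R(s)$. The same holds for lugsail BM, with $k$ the lugsail Bartlett window.

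\begin{corollary}\label{cor:det}
Let $F$ be Gaussian, $g(x)=x$, and $d=2$. Then $\tr(\Sigma^{-1}B)=0$ for every $\psi$. If $\Sigma_{k,b}$ is positive definite and differs from $\Sigma$, then $\det\Sigma_{k,b}<\det\Sigma$. In that case, as $n\to\infty$ with $b$ fixed, the Wald ellipsoid with $\chi^2_p$ critical value has limiting coverage below nominal at every level.
\end{corollary}

\begin{proof}
The first block column of $\Phi$ vanishes, as does the last block row of $Q\Phi=-K^TA^{-1}Q$. Hence both diagonal blocks of $QBQ=Q\psi(\Phi)+\psi(\Phi)^TQ$ vanish, and $\tr(\Sigma^{-1}B)=\tr(QBQ)=0$. Taking $\psi_s=k(s/b)-1$ shows that the eigenvalues of $\Sigma^{-1}\Sigma_{k,b}$ average to one. Their product is then less than one.

The limiting coverage is the standard normal measure of an ellipsoid whose volume is smaller than that of the nominal ball. Among sets of a given volume, centered balls have the largest such measure.
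\end{proof}

The estimated effective sample size is proportional to $(\det\hat\Sigma)^{-1/p}$. In the setting of Corollary~\ref{cor:det} it is therefore too large in the limit, whether the window lies above or below one.

\subsection{The sharp first-order bound}

Write $\gamma_+$ and $-\gamma_-$ for the largest and smallest eigenvalues of $\Sigma^{-1}\Gamma$. For $\Gamma$ we have $\psi(z)=-z/(1-z)^2$, so Theorem~\ref{thm:gauss} gives $\gamma_\pm>0$ whenever $K\ne0$. Over linear combinations of the coordinates, the first-order relative bias fills the interval
\[
[-\gamma_-/b,\ \gamma_+/b]\ \text{ for BM},\qquad [-\gamma_+/b,\ \gamma_-/b]\ \text{ for over lugsail BM}.
\]
The over lugsail thus multiplies the worst underestimate by $\gamma_+/\gamma_-$. The next theorem is proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $g(x)=x$ and let $C_d$ be given by \eqref{eq:Cd}.

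(a) For every Gaussian target with $d$ blocks that are not mutually independent,
\[
\frac1{C_d}\le\frac{\gamma_+}{\gamma_-}\le C_d .
\]
(b) For each $d\ge2$ and each choice of sign, there are Gaussian targets on $\mathbb R^d$ with scalar blocks, indexed by $\epsilon\downarrow0$, for which the eigenvalues of $\epsilon\,\Sigma^{-1}\Gamma$ converge to $\pm(C_d,-1,\dots,-1)$. The lag-one autocorrelation of every coordinate tends to one.

(c) As $d\to\infty$, $C_d\sim e^{4Gd/\pi}/(4\sqrt d)$, where $G=\int_0^{\pi/4}\log\cot x\,dx$ is Catalan's constant and $e^{4G/\pi}\approx3.21$.
\end{theorem}

Table~\ref{tab:C} lists some values. By \eqref{eq:bias}, part (a) applies to every lugsail built from a window of order one. A first-order relative overestimate of size $\Delta$ in one direction forces an underestimate of at least $\Delta/C_d$ in another. By part (b), both extremes are approached in the regime for which the over lugsail is recommended.

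\begin{table}[htb]
\centering
\caption{The sharp constant in Theorem~\ref{thm:sharp}, rounded for $d\ge4$.}\label{tab:C}
\begin{tabular}{|c|cccccc|}\hline
$d$&2&3&4&5&6&10\\ \hline
$C_d$&1&4&12.7&37.9&112.4&9255\\ \hline
\end{tabular}
\end{table}

\begin{remark}
For over lugsail BM, $\log\det\E\hat\Sigma_L=\log\det\Sigma-\tr(\Sigma^{-1}\Gamma)/b+o(1/b)$. Since $C_d>d-1$ for $d\ge3$, part (b) gives samplers for which the over lugsail underestimates the determinant to first order, while ordinary BM overestimates it.
\end{remark}

\begin{remark}
Part (a) resembles the inequality of \citet{hoffman}, which gives the constant $d-1$ for symmetric matrices with $d$ zero diagonal blocks. Here the interior diagonal blocks need not vanish, and the work lies in bounding them. The rate $e^{4G/\pi}$ also governs the smallest condition number of positive definite Hankel matrices \citep{beck}.
\end{remark}

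\section{Practical considerations}

These results agree with the expansions of \citet{vf}, and with their conclusion about positively autocorrelated components. If the transition operator is self-adjoint and positive, every $R(s)$ is positive semidefinite, and the over lugsail has positive semidefinite first-order bias. This covers random scan, forward--backward scan, and either marginal chain of a two-block sampler. The zero lugsail removes the first-order term whatever its signature.

For a deterministic scan, a simple nonquadratic estimator restores first-order conservativeness. Let $M_+$ be the symmetric matrix $M$ with its negative eigenvalues set to zero, a device used for initial sequence estimators by \citet{dj}. With $\hat\Sigma_L$ the over lugsail BM estimator, put
\[
\hat\Sigma_{\vee}=\hat\Sigma_b+(\hat\Sigma_L-\hat\Sigma_b)_+ .
\]

\begin{proposition}
The estimator $\hat\Sigma_\vee$ is positive semidefinite, and is consistent whenever $\hat\Sigma_b$ and $\hat\Sigma_{b/3}$ are. If \eqref{eq:bias} holds for $\hat\Sigma_b$ and $\hat\Sigma_L$, then for every $v\in\mathbb R^p$,
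\[
\liminf_{n\to\infty}\ b\,v^T(\E\hat\Sigma_\vee-\Sigma)v\ \ge\ |v^T\Gamma v| .
\]
\end{proposition}

\begin{proof}
Since $M_+\succeq0$ and $M_+\succeq M$, the estimator dominates both $\hat\Sigma_b\succeq0$ and $\hat\Sigma_L$. Apply \eqref{eq:bias} to each. Consistency follows from continuity of $M\mapsto M_+$.
\end{proof}

This is only a lower bound. The positive part also responds to sampling noise, so the bias may be of larger order than $1/b$.

\section{Examples}

\subsection{Bivariate normal target}

Let the two coordinates have unit variances and correlation $\rho\in(0,1)$. For $s\ge1$, the diagonal entries of $R(s)$ are $\rho^{2s}$ and the others are $\rho^{2s\pm1}$. Every autocorrelation and cross-correlation is positive, so every entry of $\Gamma$ is negative. Nevertheless, for $g(x)=x_1\pm x_2$,
\[
\frac{R_g(s)}{\Sigma_g}=\pm\frac{(1-\rho^2)\rho^{2s-1}}{2},\qquad \frac{\Gamma_g}{\Sigma_g}=\mp\frac{\rho}{1-\rho^2}.
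\]
For all $n$, $b$, $r$, and $c$, lugsail BM has exactly opposite relative biases for the sum and the difference.

\subsection{Bayesian additive model}

Observe $y\sim N(x_1+\dots+x_d,1)$, with independent $N(0,\tau^2)$ priors on the $x_j$, and update one coordinate at a time. After rescaling, the posterior precision is
\[
Q=(1-\epsilon)\one\one^T+\epsilon I,\qquad \epsilon=1/(1+\tau^2).
\]
By \eqref{eq:var}, the largest integrated autocorrelation time $\Sigma_g/R_g(0)$ of a linear function is $1/\epsilon$. We take $g(x)=x_1+\dots+x_d$, the parameter identified by the likelihood. For fixed $b$, the BM estimator and its expectation converge, as $n\to\infty$, to $\Sigma_b=\sum_{|s|<b}(1-|s|/b)R(s)$. The following is proved in Appendix~\ref{app:add}.

\begin{proposition}\label{prop:add}
Let $N_\lambda\in\{0,\dots,d-1\}$ be a Poisson$(\lambda)$ variable reduced modulo $d$. If $\epsilon\to0$ and $b\epsilon\to\lambda\in(0,\infty)$, then
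\[
\frac{\Sigma_b}{\Sigma}\to\phi(\lambda):=1+\frac{\E[N_\lambda(d-N_\lambda)]}{\lambda}.
\]
\end{proposition}

For $d=10$, we have $\phi(9)\approx2.720$ and $\phi(3)\approx7.003$, so $2\phi(9)-\phi(3)\approx-1.56$. Take the prior sufficiently vague and $b\approx9/\epsilon$, which is nine integrated autocorrelation times. For all large $n$, the expectation of BM is then about $2.72\,\Sigma$, and that of over lugsail BM is about $-1.56\,\Sigma$.

\section{Discussion}

Positive correlation of the coordinates does not determine the sign of a matrix bias. For the deterministic scans considered here, both signs are forced. Lifting the lag window above one then moves the negative bias to other directions, and Theorem~\ref{thm:sharp} gives the sharp limits on this exchange for Gaussian targets.

Three questions remain open. We do not know the analogue of $C_d$ for windows of order two. Our finite-sample results assume nonrandom weights, so they do not cover bandwidths chosen from the same run. Finally, for non-Gaussian targets with three or more blocks, Theorem~\ref{thm:general} gives both signs but does not compare their sizes.

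\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We first find a bounded $h$ with $P^*h=0$ and $Ph\ne0$. Let $(X,X')$ be two consecutive states; in this proof, subscripts index blocks. Let $f$ be the density of $F$ and $f_l$ the $l$th full conditional density. The joint density of $(X,X')$ is
\begin{equation}\label{eq:joint}
f(x)\prod_{l=1}^d f_l(x'_l\mid x'_{<l},x_{>l}),
\end{equation}
which is positive almost everywhere with respect to a product measure.

Let $E_j$ denote conditional expectation given $x_{\ge j}$, so that $E_1=I$ and $E_{d+1}$ is the mean. Let $j$ be the largest index with $E_jP=P$.

Suppose $j=d+1$. Then $X'$ is independent of $X$, so each $f_l(x_l\mid x_{<l},x_{>l})$ is free of $x_{>l}$. For $l=1$, this says that the first block is independent of the rest. Then $f_2$ is also free of $x_1$, so the second block is independent of the rest, and so on. This contradicts the hypothesis, and hence $j\le d$.

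We claim that $PE_j\ne P$. Otherwise $E_jP^*=P^*$, and the law of $X$ given $X'$ depends only on $X'_{\ge j}$. The conditional density of $X_{\le j}$ given $(X_{>j},X')$ then has a version free of $x'_{<j}$. It also has a version free of $x'_{\ge j}$. Indeed, the factors of \eqref{eq:joint} with $l\ge j$ do not involve $x_{\le j}$, and the other factors do not involve $x'_{\ge j}$.

By positivity, the two versions agree almost everywhere for the product measure. By Fubini's theorem, there is then a version free of $x'$. This is the intersection property of conditional independence \citep{laur}. Thus $X_{\le j}$ and $X'$ are independent given $X_{>j}$. This gives $E_{j+1}P=P$, contrary to the choice of $j$, and proves the claim.

Bounded functions are dense in $L^2(F)$, so there is a bounded $u$ such that $h=u-E_ju$ satisfies $Ph\ne0$. The function $h$ has mean zero, and $P^*h=P^*E_jh=0$.

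Now take
\[
g=\big(h,\ (I-P^*)^{q+1}Ph\big)^T .
\]
Since $\langle h,P^sv\rangle=0$ for all $v$ and all $s\ge1$,
\[
\Gamma^{(q)}_{11}=0,\qquad \Gamma^{(q)}_{12}=-\sum_{s\ge1}s^q\langle Ph,(I-P)^{q+1}P^sh\rangle .
\]
Put $a_s=\langle Ph,P^sh\rangle$. Then $|a_s|\le4\|h\|_\infty^2\alpha(s)$, so $\sum s^q|a_s|<\infty$ and the series may be rearranged. The product $(1-z)^{q+1}\sum_{s\geq1} s^qz^s$ equals $z$ for $q=1$ and $z+z^2$ for $q=2$. Therefore
\[
\Gamma^{(1)}_{12}=-a_1,\qquad\Gamma^{(2)}_{12}=-(a_1+a_2).
\]
Here $a_1=\|Ph\|^2>0$. Since $P$ is a contraction, $a_2\ge-a_1$, with equality only if $P^2h=-Ph$. Equality would give $|a_s|=a_1$ for all $s\ge1$, which is impossible. Hence $\Gamma^{(q)}_{12}\ne0$ and $\det\Gamma^{(q)}<0$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $\theta_0=1$ and $\theta_j=\prod_{l=1}^j\cot(l\pi/2d)$. Put $\theta=(\theta_0,\dots,\theta_{d-1})^T$ and $\Theta(z)=\sum_{j=0}^{d-1}\theta_jz^j$, so that $\|\theta\|^2=1+C_d$. The second part of the next lemma uses a classical zero-counting argument for polynomial inequalities \citep[see][]{rahman}.

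\begin{lemma}\label{lem:poly}
The zeros of $\Theta$ are $\zeta_l=ie^{i\pi l/d}$, $l=1,\dots,d-1$, and $|\Theta(it)|^2=\sum_{j=0}^{d-1}t^{2j}$ for real $t$. If $y(z)=\sum_{j=0}^{d-1}y_jz^j$ has coefficients in $\mathbb R^p$ and $\|y(it)\|\le|\Theta(it)|$ for all real $t$, then $\|y_j\|\le\theta_j$ for every $j$.
\end{lemma}

\begin{proof}
Let $\omega=e^{i\pi/d}$ and $\Theta_0(z)=\prod_l(z-\zeta_l)=\sum_ja_jz^j$. Then
\[
|\Theta_0(it)|^2=\prod_{l=1}^{d-1}(t-\omega^l)(t-\omega^{-l})=\frac{t^{2d}-1}{t^2-1}.
\]
The $\zeta_l$ have negative real parts and are closed under conjugation. A real polynomial with positive leading coefficient and all zeros in the open left half-plane has positive coefficients. In particular $a_0=1$. Next,
\[
(i+\omega z)\,\Theta_0(\omega z)=(i-z)\,\Theta_0(z),
\]
since both sides have degree $d$, have the zeros $i\omega^l$ for $0\le l<d$, and agree at zero. Comparing coefficients gives
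\[
\frac{a_j}{a_{j-1}}=\frac{1+\omega^j}{i(1-\omega^j)}=\cot\frac{j\pi}{2d},
\]
so $\Theta_0=\Theta$.

For the last claim, projecting on the direction of $y_j$ reduces the problem to scalar $y$. Letting $t\to\infty$ gives $|y_{d-1}|\le1=\theta_{d-1}$. For $\lambda\in(-1,1)$, the polynomial $\Theta+\lambda y$ therefore has degree $d-1$ and positive leading coefficient. It has no zero on the imaginary axis. By continuity in $\lambda$, its zeros stay in the left half-plane. Hence $\theta_j+\lambda y_j>0$ for all such $\lambda$, and $|y_j|\le\theta_j$.
\end{proof}

\begin{lemma}\label{lem:V}
The map $K\mapsto V=KA^{-1}$ is a bijection from the strictly block lower triangular $K$ with $Q\succ0$ onto the strictly block lower triangular $V$ with $\|V\|<1$. With $S=(I-V^TV)^{-1}$,
\[
H:=\Sigma^{-1/2}\,\Gamma\,\Sigma^{-1/2}=VS+SV^T .
\]
\end{lemma}

\begin{proof}
We have $A=(I-V)^{-1}$ and $Q=A^TA-K^TK=A^T(I-V^TV)A$. This gives the bijection, and also $S=AQ^{-1}A^T$. By \eqref{eq:var},
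\[
\sum_{s\ge1}s\Phi^s=Q^{-1}A\,(Q^{-1}A-I)=-Q^{-1}AQ^{-1}K^T .
\]
So \eqref{eq:Bgauss} gives $H=Q\Gamma Q=AQ^{-1}K^T+KQ^{-1}A^T$. Substitute $K=VA$.
\end{proof}

The key step extends any vector supported on one block to a polynomial curve on which the quadratic form of $H$ vanishes. It uses the operator Poisson kernel of a contraction \citep{nagy}.

\begin{lemma}\label{lem:curve}
Let $\xi$ be a real unit vector supported on block $m$. There is a polynomial $y(z)=\sum_{j=0}^{d-1}y_jz^j$, with $y_j\in\mathbb R^p$ and $y_{m-1}=\xi$, such that for all real $t$,
\[
\|y(it)\|\le|\Theta(it)|\qquad\text{and}\qquad y(it)^*H\,y(it)=0 .
\]
\end{lemma}

\begin{proof}
For $z\ne0$, define
\begin{align}
\Pi(z)&=(I-zV)^{-1}+(I-z^{-1}V^T)^{-1}-I\nonumber\\
&=(I-z^{-1}V^T)^{-1}S^{-1}(I-zV)^{-1},\label{eq:fact}
\end{align}
and put $y(z)=z^{m-1}\Pi(z)\xi$. By triangularity, $V^l\xi=0$ for $l>d-m$ and $(V^T)^l\xi=0$ for $l\ge m$. Thus $y$ is a real polynomial of degree at most $d-1$, with $y_{m-1}=\xi$.

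The diagonal blocks of $\Pi(z)$ are identity matrices, so $\xi^T\Pi(z)\xi=1$. On the unit circle, $\Pi$ has average $I$ and is positive definite by \eqref{eq:fact}. For $u\in\mathbb C^p$, Parseval's identity and the Cauchy--Schwarz inequality for $\Pi$ give
\[
\sum_j|u^*y_j|^2=\frac1{2\pi}\int_0^{2\pi}|u^*\Pi(e^{ix})\xi|^2dx\le\frac1{2\pi}\int_0^{2\pi}u^*\Pi(e^{ix})u\,dx=\|u\|^2 .
\]
Hence $|u^*y(it)|^2\le\|u\|^2\sum_{j<d}t^{2j}$, which proves the first claim.

Now let $z=it\ne0$, so that $\bar z=-z$, and write $W=(I-zV)^{-1}$ and $\Pi=\Pi(z)$. By Lemma~\ref{lem:V},
\[
H=z\big\{(I+z^{-1}V)S-S(I-z^{-1}V^T)\big\}.
\]
By \eqref{eq:fact}, $S(I-z^{-1}V^T)\Pi=W$. Taking adjoints gives $\Pi^*(I+z^{-1}V)S=W^*$. Therefore
\[
\Pi^*H\Pi=z\,(W^*\Pi-\Pi^*W)=z\big\{W^*(\Pi-W)-(\Pi-W)^*W\big\}.
\]
The matrix $W^*$ is block upper triangular, and $\Pi-W$ is strictly block upper triangular. Their product and its adjoint have zero diagonal blocks, so $\xi^T\Pi^*H\Pi\xi=0$. This proves the second claim for $t\neq0$, and $t=0$ follows by continuity.
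\end{proof}

\begin{proof}[Proof of part (a)]
Let $(\gamma,M)$ be either $(\gamma_-,(\gamma_-I+H)^{1/2})$ or $(\gamma_+,(\gamma_+I-H)^{1/2})$. In both cases $\|M\|^2=\gamma_++\gamma_-$. For $\xi$ and $y$ as in Lemma~\ref{lem:curve},
\[
\|My(it)\|^2=\gamma\|y(it)\|^2\le\gamma|\Theta(it)|^2 .
\]
Applying Lemma~\ref{lem:poly} to $\gamma^{-1/2}My$ gives $\|M\xi\|\le\sqrt\gamma\,\theta_{m-1}$. Split any $u\in\mathbb R^p$ into its blocks $u_1,\dots,u_d$. Then
\[
\|Mu\|\le\sqrt\gamma\sum_{m=1}^d\theta_{m-1}\|u_m\|\le\sqrt{\gamma(1+C_d)}\,\|u\| .
\]
Thus $\gamma_++\gamma_-\le(1+C_d)\gamma$ for both choices of $\gamma$.
\end{proof}

\begin{proof}[Proof of part (b)]
By Lemma~\ref{lem:poly}, the polynomial $\Theta(z)\Theta(w)-\sum_{j<d}z^jw^j$ vanishes when $w=-z$. There is therefore a real symmetric matrix $Z$ of order $d-1$ with
\begin{equation}\label{eq:Z}
\Theta(z)\Theta(w)-\sum_{j=0}^{d-1}z^jw^j=(z+w)Z(z,w),\qquad Z(z,w)=\sum_{j,l=0}^{d-2}Z_{jl}z^jw^l .
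\end{equation}
At the zeros of $\Theta$,
\[
Z(\zeta_l,\bar\zeta_m)=\frac{\sum_{j<d}(\zeta_l\bar\zeta_m)^j}{-\zeta_l-\bar\zeta_m}
=\sum_{j=0}^{d-1}\int_0^\infty\zeta_l^je^{\zeta_lx}\ \overline{\zeta_m^je^{\zeta_mx}}\,dx .
\]
This is a sum of Gram matrices of linearly independent exponentials. The Vandermonde matrix of the $\zeta_l$ is invertible, so $Z$ is positive definite.

Let $J$ be the $d\times d$ matrix with ones just below the diagonal and zeros elsewhere, and let $Z_0=Z\oplus0$. Comparing coefficients in \eqref{eq:Z} gives
\[
JZ_0+Z_0J^T=\theta\theta^T-I,
\]
a matrix with eigenvalues $C_d,-1,\dots,-1$.

For small $\epsilon>0$, let $D_\epsilon$ be the lower triangular matrix with positive diagonal such that $D_\epsilon^TD_\epsilon=I-\epsilon Z^{-1}$. Then $D_\epsilon\to I$. Set
\[
V=\pm J(D_\epsilon\oplus0).
\]
This matrix is strictly lower triangular, and $I-V^TV=\epsilon Z^{-1}\oplus1\succ0$. By Lemma~\ref{lem:V}, it defines a Gaussian target with scalar blocks. Since $V\to\pm J$ and $\epsilon S\to Z_0$, we obtain $\epsilon H\to\pm(\theta\theta^T-I)$.

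Finally, $R(1)^T=\Phi Q^{-1}=Q^{-1}-A^{-1}$, so coordinate $j$ has lag-one autocorrelation $1-1/(Q^{-1})_{jj}$. This tends to one, because
\[
\epsilon Q^{-1}=(I-V)\,\epsilon S\,(I-V)^T\to(I\mp J)Z_0(I\mp J)^T,
\]
and the limit has a positive diagonal.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $h=\pi/(2d)$. Since $\cot((d-l)h)=1/\cot(lh)$, we have $\theta_j=\theta_{d-1-j}$. Write $\log\cot x=-\log x+\log(x\cot x)$. Sum the first term by Stirling's formula. Sum the second, which is smooth on $[0,\pi/4]$, by the trapezoidal rule. Uniformly for $1\le j\le d/2$, this gives
\[
\theta_j^2=\frac{\cot(jh)}{4d}\exp\left\{\frac2h\int_0^{jh}\log\cot x\,dx+O(1/j)\right\}.
\]
As a function of its upper limit, the integral is strictly concave. It has maximum $G$ at $\pi/4$, where its second derivative is $-2$. Laplace's method and the symmetry of the $\theta_j$ yield
\[
1+C_d\sim\frac{e^{2G/h}}{4d}\int_{-\infty}^\infty e^{-2hx^2}dx=\frac{e^{4Gd/\pi}}{4\sqrt d}.\qedhere
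\]
\end{proof}

\section{Proof of Proposition~\ref{prop:add}}\label{app:add}

We have $Q\one=\ell\one$, where $\ell=d-(d-1)\epsilon$. By \eqref{eq:var}, the sum of the coordinates has $\Sigma=d/\ell^2$ and
\[
R(s)/\Sigma=(\ell/d)\,\one^T\Phi^s\one,\qquad s\ge0 .
\]
List the entries of $\one,\Phi\one,\Phi^2\one,\dots$ as one sequence $x_1,x_2,\dots$. The definition of $\Phi$ says that
\begin{equation}\label{eq:rec}
\epsilon x_j+(1-\epsilon)(x_j+\dots+x_{j-d+1})=0,\qquad j>d .
\end{equation}
Let $e_1,\dots,e_d$ be the coordinate vectors. Equation \eqref{eq:rec} gives $\Phi\one\to\one-de_1$ as $\epsilon\to0$, and
\[
\one^T\Phi^s\one=-\frac{\epsilon}{1-\epsilon}\,e_d^T\Phi^s\one,\qquad s\ge1 .
\]
Differencing \eqref{eq:rec} gives $x_j=\epsilon x_{j-1}+(1-\epsilon)x_{j-d}$ for $j>d+1$. Thus $\Phi^s\one=\Psi^{s-1}\Phi\one$ for $s\ge1$, where
\[
\Psi=(I-\epsilon J)^{-1}\{(1-\epsilon)I+\epsilon e_1e_d^T\}=I-\epsilon(I-U)+O(\epsilon^2)
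\]
and $U=J+e_1e_d^T$ is the cyclic shift. The matrix $e^{-t(I-U)}$ fixes $\one$, and its $(d,1)$ entry is $\Pr(N_t=d-1)$. Uniformly for $1\le s\le b$, therefore,
\[
\frac{R(s)}{\epsilon\Sigma}=d\Pr(N_{\epsilon s}=d-1)-1+o(1).
\]
Since $R(0)/\Sigma\to d$, convergence of Riemann sums gives
\[
\frac{\Sigma_b}{\Sigma}\to d+\frac2\lambda\int_0^\lambda(\lambda-t)\{d\Pr(N_t=d-1)-1\}\,dt .
\]
Let $m(t)=\E[N_t(d-N_t)]$. Derivatives of a Poisson expectation are expectations of forward differences. Hence $m(0)=0$, $m'(0)=d-1$, and $m''(t)=2\{d\Pr(N_t=d-1)-1\}$. By Taylor's formula, the limit equals $1+m(\lambda)/\lambda$. \qed

\end{document}
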